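# Exponential Lower Bounds for Cryptographic Differential Privacy When Clients Drop Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Shi and Song proved that information-theoretically private summation with an untrusted server has error $\Omega(\sqrt n)$. Cryptography evades their bound, and on a reliable network it can emulate any trusted curator. We determine when this remains true if clients drop out. Suppose each client leaves with probability $p$ in each round, and a fraction $\gamma$ of the clients collude with the server. If $\gamma<(1-p)^2$, two rounds suffice to emulate a curator. If $\gamma>(1-p)^2$, we show that the lower bounds of the local model return, whatever the trusted setup, cryptographic assumptions or number of rounds. For example, selecting the best of $d$ candidates to a small constant accuracy takes $\Omega(d)$ clients, while a curator needs $O(\log d)$. More generally, on distributions pointwise close to a reference distribution, every protocol can be simulated with polynomially many statistical queries.

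## 1 Introduction

Differential privacy [DMNS06] is most accurate when a trusted curator holds all the data. Beimel, Nissim and Omri [BNO08] asked what is lost when $n$ mutually distrustful parties hold it instead. Chan, Shi and Song [CSS12a] settled the question for summation in the client-server (or *local*) model: the error is $\Omega(\sqrt n)$ however many rounds are used. For selection and learning, the local model can need exponentially more data than a curator [KLN+11, Ull18].

These bounds are information-theoretic, and [CSS12a] point out that theirs fails against efficient adversaries. Indeed, the parties can run the curator's algorithm inside a secure computation [GMW87, DKM+06]. This suggests that removing the curator costs only computation and communication.

That conclusion assumes that the parties stay until the end, and real clients do not [CSS12b, BIK+17]. Threshold secret sharing solves the problem when the survivors outnumber the colluders. This paper asks what is possible otherwise, for instance when each client trusts only itself, as in the local model. One might hope that extra noise, more rounds or stronger cryptography would keep the loss polynomial. We prove that they do not.

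### 1.1 Informal Summary of Main Results

Fix the dropout probability $p$ and a colluding fraction $\gamma>(1-p)^2$.

**Lower Bound for All Protocols (Theorem 1, Corollaries 1 and 2).** The quantity that limits how well local protocols distinguish nearby distributions also limits every cryptographic protocol. For constant $\epsilon$ and a small enough constant accuracy, this gives the last column below.

| Task | Curator | Local model | Any protocol |
|---|---|---|---|
| Error of a sum of $n$ bits | $O(1)$ | $O(\sqrt n)$ | $\Omega(\sqrt n)$ |
| Clients to select among $d$ candidates | $O(\log d)$ | $O(d\log d)$ | $\Omega(d)$ |
| Clients to test uniformity on $d$ elements | $O(\sqrt d)$ | $O(d)$ | $\Omega(d)$ |
| Clients to learn a noisy $d$-bit parity | $O(d)$ | $O(d2^d)$ | $\Omega(2^d)$ |

The upper bounds are known [DMNS06, MT07, KLN+11, Ull18, ASZ18, ACFT19].

**Collapse to the Local Model (Theorem 2, Corollary 4).** On distributions whose density relative to a reference is within a small constant of $1$, every protocol can be simulated by a local protocol with polynomial overhead. Hence cryptography gives at most a polynomial saving for agnostic learning under a fixed marginal.

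**Tightness (Corollary 3, Theorems 3 and 4).** The threshold is sharp, since every central mechanism can be emulated when $\gamma<(1-p)^2$. The restriction to nearby distributions is also needed. For $\gamma=1$, selection to accuracy $\alpha$ takes $d^{\Theta(\min(1,p/\alpha))}$ clients, where the upper bound uses an ideal stateless oracle.

**Techniques.** The proof in [CSS12a] conditions on the transcript, following [MMP+10]. A cryptographic transcript may determine all the inputs, so we need another approach.

A coalition can privately replay the protocol from any round, pretending that the honest clients left. It can also choose which of its own members leave *according to their inputs*, and so steer the data of the survivors from a distribution $U$ to any nearby distribution $P$. Steering in the first round is the same as running the protocol on $P$. Steering after the last round does nothing. We move the steering continuously from one end to the other. The rate of change of the output turns out to be a correlation between an honest input and something the coalition can compute. The real execution is on $U$ throughout, so a single view serves for all choices of $P$, and privacy forces most of these correlations to be small.

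## 2 Related Work

Fault-tolerant private aggregation was studied in [CSS12b], and more recently in [VCCJ24, SBR26]. The converse of Vithana *et al.* [VCCJ24] concerns one-round mechanisms with correlated Gaussian noise. Zhao and Sun [ZS21] show that exact, information-theoretic, two-round secure aggregation is possible precisely when survivors outnumber colluders. Our threshold is the same count. We show that it also governs approximate, computationally private protocols for general tasks with any number of rounds. A related condition appears for exact secure computation in [IKK+11].

Cheu and Ullman [CU21] prove an $\Omega(\sqrt d)$ selection bound for shuffle protocols that stay private under dropouts. It relies on the structure of the shuffle model. To our knowledge, no superpolynomial separation from the central model was known for protocols with unrestricted cryptography.

Several ingredients are borrowed. Comparing departures in consecutive rounds goes back to Cleve [Cle86], and replaying the end of a protocol to the residual-function attack [HLP11]. The quantity $\Lambda$ below comes from local and shuffle lower bounds [DJW18, ENU20, CU21]. Our test statistic is a tracing attack [DSS+15]. The derivation of Theorem 2 from Theorem 1 uses standard statistical-query arguments [BFJ+94, Fel12]. The steering hybrid and its analysis are the new part.

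## 3 Problem Definition and Assumptions

There are $n$ clients and one server. Client $j$ holds $x_j$ from a finite set $\mathcal X$. A trusted dealer, who does not see the inputs, may hand out arbitrary correlated strings and publish stateless oracles. We write $\omega$ for this setup together with all private coins.

**Communication Model.** The protocol has $r$ synchronous rounds. In each round, the clients still present simultaneously send private messages to any parties. Everyone then learns who was present, and the server may reply. After round $r$ the server produces the output.

Client $j$ sends its messages in rounds $1,\dots,L_j$ and is silent afterwards. Let $0<p<1$ and $q:=1-p$. The *lifetimes* $L_j$ are independent of each other, of $\mathbf x$ and of $\omega$, with $\Pr[L_j=\ell]=pq^\ell$ for $\ell\ge0$. Nobody knows them in advance. Let $A_\tau:=\{j:L_j\ge\tau\}$.

The output is a function $Y(\mathbf x,\omega,\mathbf L)$. It depends on $L_j$ only through $\min(L_j,r)$, and it does not depend on $x_j$ when $L_j=0$. We write $\Pi(P)$ for the output of protocol $\Pi$ on independent inputs from $P$.

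**Trust and Attack Model.** All parties are semi-honest. To attack client $i$, we form a coalition $T$ containing the server and, independently with probability $\gamma$, each client $j\ne i$. Its view consists of $T$, the sets $A_\tau$, its members' inputs and strings, and all messages addressed to its members, including members who have left. The last item is automatic when messages are relayed by the server. Note that dropouts are permanent, and that no honest party is guaranteed to stay.

### 3.1 Preliminaries

**Definition 1 (Privacy).** *A protocol is $(\epsilon,\delta)$-private against $\gamma$-coalitions if, for every $i$, all $\mathbf x,\mathbf x'$ that differ only at $i$, and every attacker $\mathcal D$,*
$$\Pr[\mathcal D(\mathrm{view}(\mathbf x))=1]\le e^\epsilon\Pr[\mathcal D(\mathrm{view}(\mathbf x'))=1]+\delta .$$
*The probabilities are over $T$, $\mathbf L$, $\omega$ and the attacker's coins. The protocol is* computationally *private if this holds for non-uniform polynomial-time attackers [MPRV09].*

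This is a weak requirement. By Hoeffding's inequality, privacy against all coalitions with at most $(\gamma+\xi)n$ clients implies it, with $\delta$ increased by $e^{-2\xi^2n}$. We let attackers use real constants and biased coins; rounding these has a negligible effect.

In *$\alpha$-selection*, the inputs are drawn independently from a distribution on $\{\pm1\}^d$. With probability $2/3$, the output must be a coordinate whose mean is within $\alpha$ of the largest.

A *statistical query* to $P$ with tolerance $\xi$ names a function $\psi:\mathcal X\to[-1,1]$ and receives $E_P\psi\pm\xi$. For $\epsilon\le1$, an $\epsilon$-private local protocol with $O(k\log(k/\zeta)/(\epsilon\xi)^2)$ reliable clients can answer $k$ adaptive queries with probability $1-\zeta$ [KLN+11].

## 4 Lower Bound for Cryptographic Protocols

Throughout this section $\gamma>q^2$, and $\Pi$ is $(\epsilon,\delta)$-private against $\gamma$-coalitions. Define
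$$\beta:=\frac{\gamma-q^2}{4},\qquad K:=\frac{5(e^\epsilon-1)\min(r,1/p)}{\sqrt\beta},\qquad \hat\delta:=n\delta\ln(e/\delta),$$
with $\hat\delta=0$ if $\delta=0$. Note that $\beta\le\min(p/2,1/4)$. For fixed $p,\gamma$ and $\epsilon\le1$, we have $K=O(\epsilon)$ whatever $r$ is.

**Theorem 1 (Main Lower Bound).** *Let $U$ and $P_a=(1+f_a)U$, for $a\in[m]$, be distributions on $\mathcal X$ with $|f_a|\le\beta$. Let $\phi_1,\dots,\phi_m$ be $[0,1]$-valued functions of the output. Put*
$$g_0:=\frac1m\sum_aE\phi_a(\Pi(U)),\qquad g_1:=\frac1m\sum_aE\phi_a(\Pi(P_a)),$$
$$\Lambda^2:=\max_{\psi:\mathcal X\to[-1,1]}\ \frac1m\sum_a\big(E_U[f_a\psi]\big)^2 .$$
*Then*
$$g_1\le g_0+K\Lambda\sqrt n+\hat\delta\qquad\text{and}\qquad\sqrt{g_1}\le\sqrt{g_0+\hat\delta}+K\Lambda\sqrt n .$$
*Privacy is needed only against attackers that replay the protocol $2mn$ times, apply one $\phi_a$ to each result, and perform $\mathrm{poly}(m,n,r)$ further operations.*

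In each consequence below, $m$ is polynomial in $n$, the input length and the stated parameters, so computational privacy suffices. We derive these consequences first and then prove the theorem.

**Corollary 1 (Selection, Testing and Parity).** *Let $\chi_1,\dots,\chi_m$ be $\pm1$-valued, mean-zero and orthogonal under $U$, and let $P_a=(1+\sigma\chi_a)U$ with $0<\sigma\le\beta$. If $\hat\delta\le1/12$ and $g_1-g_0\ge1/6$, then $n\ge m/(12K\sigma)^2$. In particular, for fixed $p,\gamma$, $\epsilon\le1$ and $\alpha\le\beta/2$, success probability $2/3$ requires:*

- *(a) $n=\Omega(d/(\alpha\epsilon)^2)$ for $\alpha$-selection, with $d\ge2$;*
- *(b) $n=\Omega(d/(\alpha\epsilon)^2)$ for testing uniformity on $d=2^k$ elements at total variation distance $\alpha$;*
- *(c) $n=\Omega(2^d/(\alpha\epsilon)^2)$ for identifying a $d$-bit parity from uniform examples with label noise $1/2-\alpha$.*

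*Proof.* Bessel's inequality gives $\Lambda\le\sigma/\sqrt m$, so Theorem 1 gives $1/12\le K\sigma\sqrt{n/m}$. The attacker can be kept efficient: if $m>(12K\sigma)^2n$, the $\lfloor(12K\sigma)^2n\rfloor+1$ indices with the largest advantage already give a contradiction.

For the examples, take $\sigma=2\alpha$. The functions $\chi_a$ are the coordinates in (a), the nontrivial characters of $\mathbb Z_2^k$ in (b), and the label times a parity in (c). In (a) and (c), $\phi_a$ indicates the output $a$, so $g_0\le1/2$. In (b) it indicates rejection, so $g_0\le1/3$. □

**Corollary 2 (Summation).** *Fix $p,\gamma$, $\epsilon\le1$, and a weight function $w$ with values in $[0,1]$ and $\bar w:=Ew(L_1)>0$. Suppose $\hat\delta=o(1)$, and that for every $\mathbf x\in\{0,1\}^n$ the output is within $\alpha$ of $\sum_jw(L_j)x_j$ with probability $2/3$. Then $\alpha=\Omega(\sqrt n/\epsilon)$ as $n\to\infty$.*

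*Proof.* Let $U$ and $P_1$ be Bernoulli with means $\theta\le1/2$ and $(1+\beta)\theta$, so that $\Lambda=2\beta\theta$. Choose $\theta=\Theta(1/(\epsilon\sqrt n))$ with $K\Lambda\sqrt n=1/6$. The two means of the target differ by $\bar w\beta\theta n$, and its variance is at most $2\theta n$. If $\alpha\le\bar w\beta\theta n/4$, comparing the output with the midpoint has advantage $1/3-o(1)$, contradicting Theorem 1. □

Selection stays hard at accuracies much coarser than $\beta$.

**Corollary 3 (Selection at Any Accuracy).** *Let $\alpha\le1/2$, $k:=\lfloor2\alpha/\beta\rfloor+1$ and $\hat\delta\le1/d$. If $\Pi$ solves $\alpha$-selection, then*
$$4+2K^2\beta^2n\ \ge\ \frac{d^{1/k}}{16k}.$$

*Proof.* Let $\theta:=(4/d)^{1/k}$. We may assume $\theta\le1/3$, since otherwise the right side is below $1$. Give each coordinate an independent *level* in $\{0,\dots,k\}$. Level $\ell\ge1$ has probability $w_\ell:=\theta^\ell$, and level $0$ has the remaining probability $w_0\ge1/2$. For a level vector $\lambda$, let $P_\lambda$ be the product distribution with means $\lambda_a\beta/2$.

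Some coordinate has level $k$ with probability at least $1-e^{-4}$. In that case every correct output has a positive level, because $k\beta/2>\alpha$. So the output has a positive level with probability at least $0.65$.

For $\ell<k$, lowering the level of the output coordinate by one gives
$$\Pr[\text{output has level }\ell+1]=\frac{w_{\ell+1}}{w_\ell}\,E_\lambda\sum_{a:\lambda_a=\ell}\Pr[\Pi(P_{\lambda+e_a})=a].$$
Fix $\lambda$, and let $m$ be the number of terms in the sum. Apply Theorem 1 with $U=P_\lambda$ and with $\phi_a$ the indicator of $a$. Here
$$f_a(z)=\frac{\beta z_a/2}{1+\ell\beta z_a/2}.$$
These functions are orthogonal, and they are bounded by $\beta$ because $\ell\beta/2\le1/2$. Hence $\Lambda\le\beta/\sqrt m$, while $g_0\le1/m$. By the second inequality of Theorem 1, the sum is
$$mg_1\le(\sqrt2+K\beta\sqrt n)^2\le4+2K^2\beta^2n.$$
Since $w_{\ell+1}/w_\ell\le2\theta$, we obtain $0.65\le2k\theta(4+2K^2\beta^2n)$, and the claim follows. □

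We next turn to arbitrary tasks. Fix a distribution $U$ of full support, and call $P$ *flat* if $|P/U-1|\le\beta/3$. A *test* is any $[0,1]$-valued function of the output. When privacy is computational, we allow only tests of a fixed polynomial size, and their complements.

**Theorem 2 (Simulation by Statistical Queries).** *Let $0<\zeta<1$, $\hat\delta\le\zeta/2$ and $m:=\lceil8K^2\beta^2n/\zeta^2\rceil$. There is an algorithm that makes at most $m(m^2+1)$ statistical queries of tolerance $\beta/(3m)$ to an unknown flat $P$, and returns a flat $Q$ such that*
$$|E\phi(\Pi(P))-E\phi(\Pi(Q))|\le\zeta\quad\text{for every test }\phi.$$

The algorithm, which need not be computationally efficient, can then sample $\Pi(Q)$ by itself. So a local protocol with polynomially many clients reproduces the output of $\Pi$.

*Proof.* Any two flat distributions satisfy $|P/Q-1|\le\beta$. Say that $P$ is *far* from $Q$ if some test has $E\phi(\Pi(P))-E\phi(\Pi(Q))>\zeta$.

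Fix a flat $Q$. For as long as possible, choose flat $P_1,P_2,\dots$, allowing repetition, that are far from $Q$ and whose functions $f_a:=P_a/Q-1$ satisfy $|E_Q[f_af_b]|\le\beta^2/m$ for $b<a$. Suppose the list reaches length $m$. Its Gram matrix then has norm at most $2\beta^2$, so $\Lambda^2\le2\beta^2/m$. Theorem 1, with reference $Q$, gives $\zeta<K\beta\sqrt{2n/m}+\hat\delta\le\zeta$, which is impossible.

So the list stops earlier. Put $\psi_b:=f_b/\beta$. Because the list cannot be extended, every flat $P$ that is far from $Q$ has $|E_P\psi_b-E_Q\psi_b|>\beta/m$ for some $b$.

The algorithm starts from $Q=U$. It queries the functions $\psi_b$ of the current $Q$ with tolerance $\xi:=\beta/(3m)$. If every answer is within $2\xi$ of $E_Q\psi_b$, then $P$ is not far from $Q$, and the algorithm returns $Q$.

Otherwise it has found $\psi=\pm\psi_b$ with $E_P\psi-E_Q\psi\ge\xi$. It replaces $Q/U$ by the $L^2(U)$-projection of $Q/U+\xi\psi$ onto the convex set of flat densities. This lowers $\|P/U-Q/U\|^2$ by at least $2\xi^2-\xi^2=\xi^2$. That quantity is initially at most $\beta^2/9$, so there are at most $m^2$ updates. □

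**Corollary 4 (Agnostic Learning).** *Fix a marginal distribution on examples and a class $\mathcal C$ of binary classifiers. Suppose $\hat\delta\le1/12$, and that for every distribution of labels, $\Pi$ outputs with probability $5/6$ a hypothesis whose error exceeds the best in $\mathcal C$ by at most $\alpha\beta/6$. Then excess error $\alpha$ can be achieved with probability $2/3$ using $\mathrm{poly}(n,K)$ statistical queries of tolerance $\beta/\mathrm{poly}(n,K)$.*

*Proof.* Let $U$ have the given marginal and uniform labels. From a labelled distribution $P$, form $P'$ by keeping each label with probability $\beta/3$ and otherwise drawing it uniformly. Then $P'$ is flat, queries to $P'$ are queries to $P$, and all excess errors are multiplied by $\beta/3$.

Fix a sample that estimates the error under $P'$ of every possible output to within $\alpha\beta/12$. One exists of size polynomial in $1/(\alpha\beta)$ and the output length. Apply Theorem 2 with $\zeta=1/6$ to the test that accepts when the estimated excess error is at most $\alpha\beta/4$. □

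**Proof Overview for Theorem 1.** We connect $g_0$ to $g_1$ by a path of experiments in which lifetimes depend on inputs (Lemma 1). The derivative along the path is a sum of correlations between the inputs $x_i$ and vectors $\Phi_i$ that the coalition can compute in an ordinary execution (Lemma 2). These vectors are small (Lemma 3). Privacy then bounds each correlation.

**Notation.** Fix a round $\tau\in[r]$, a number $s\in[0,1]$ and an index $a$. For $z\in\mathcal X$, with $f=f_a(z)$, define
$$\pi_z(0):=p-sqf,\qquad\pi_z(1):=q\big(p+(s-q)f\big),\qquad\pi_z(k):=pq^k(1+f)\quad(k\ge2).$$
These numbers sum to $1$, and
$$\pi_z(k)\ge(1-\beta/p)\,pq^k\ge pq^k/2\qquad(k=0,1).\tag{1}$$

Let $\mu^a_{\tau,s}$ be the following distribution on pairs of an input and a lifetime. Draw $z\sim U$ and an ordinary lifetime. If the lifetime is at least $\tau-1$, replace it by $\tau-1+R$ with $R\sim\pi_z$.

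Let $g(\tau,s)$ be the average over $a$ of $E\phi_a(Y)$ when the $n$ pairs $(x_j,L_j)$ are drawn independently from $\mu^a_{\tau,s}$. Finally, let $D_{i,a}(\mathbf x,\omega,\mathbf L_{-i})$ be the value of $\phi_a(Y)$ with $L_i=\tau$ minus its value with $L_i=\tau-1$.

**Lemma 1 (The Steering Path).** *We have $g(r,0)=g_0$, $g(1,1)=g_1$, and $g(\tau+1,1)=g(\tau,0)$ for $\tau<r$. Moreover,*
$$\partial_sg(\tau,s)=\frac{q^\tau}{m}\sum_{i,a}E[f_a(x_i)D_{i,a}],$$
*where $x_i\sim U$ and the other pairs are drawn independently from $\mu^a_{\tau,s}$.*

*Proof.* Under both $\mu^a_{\tau,0}$ and $\mu^a_{\tau+1,1}$, the probability of lifetime $\ell$ given input $z$ is
$$pq^\ell\ \ (\ell<\tau),\qquad q^\tau(p-qf)\ \ (\ell=\tau),\qquad pq^\ell(1+f)\ \ (\ell>\tau).$$
This proves $g(\tau+1,1)=g(\tau,0)$. For $\tau=r$, it shows that $\min(L_j,r)$ has its ordinary law and is independent of $x_j$. Hence $g(r,0)=g_0$.

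Under $\mu^a_{1,1}$, each pair $(z,\ell)$ with $\ell\ge1$ has probability $P_a(z)pq^\ell$, exactly as in an execution on $P_a$. Inputs of clients with lifetime $0$ do not affect the output, so $g(1,1)=g_1$.

Finally,
$$\partial_s\mu^a_{\tau,s}(z,\ell)=q^\tau U(z)f_a(z)\big(\mathbf 1[\ell=\tau]-\mathbf 1[\ell=\tau-1]\big),$$
and the product rule gives the derivative. □

**The Attack.** Consider an ordinary execution with $\mathbf x\sim U^n$, lifetimes $\mathbf L$, and a coalition $T$ attacking $i$. Let $h$ be the distribution on $\{0,1\}$ with $h(k):=pq^k/(1-q^2)$. We have
$$\frac{1-\gamma}{1-q^2}=1-\frac{4\beta}{p(1+q)}\le1-\frac{2\beta}{p}\le\Big(1-\frac\beta p\Big)^2 .$$
Together with (1), this gives $(1-\gamma)h\le(1-\beta/p)\pi_z$. So there is a distribution $\nu_z$ with
$$\pi_z=(1-\gamma)h+\gamma\nu_z,\qquad\gamma\nu_z\ge(\beta/p)\,\pi_z.\tag{2}$$
This is where the condition $\gamma>q^2$ is used.

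A *trial* for index $a$ draws pretended lifetimes $L'_j$ for all $j\ne i$. If $L_j<\tau-1$, then $L'_j:=L_j$. Otherwise $L'_j:=\tau-1+R_j$, where the $R_j$ are drawn independently as follows.

- If $j\in T$, then $R_j\sim\nu_{x_j}$.
- If $j\notin T$ and $L_j=\tau-1$, then $R_j:=0$.
- If $j\notin T$ and $L_j\ge\tau$, then $R_j:=1$ with probability $1/(1+q)$, and $R_j:=0$ otherwise.

The value of the trial is $D_{i,a}(\mathbf x,\omega,\mathbf L'_{-i})$. Let $b_{i,a}$ be the average of $n$ trials with fresh coins, and let
$$\Phi_i:=\mathbf 1[L_i\ge\tau]\cdot(b_{i,1},\dots,b_{i,m}).$$
Write $\mathbf f(z):=(f_1(z),\dots,f_m(z))$.

**Lemma 2 (The Coalition Can Steer).** *The coalition can compute $\Phi_i$ from its view with $2mn$ replays, and*
$$\partial_sg(\tau,s)=\frac1m\sum_iE\langle\mathbf f(x_i),\Phi_i\rangle .$$

*Proof.* Suppose $L_i\ge\tau$, and take $L_i'\in\{\tau-1,\tau\}$. The executions with lifetimes $\mathbf L$ and $\mathbf L'$ agree through round $\tau-1$, so every client prepares the same round-$\tau$ messages in both. An honest client who speaks in round $\tau$ under $\mathbf L'$ also did so under $\mathbf L$, so the coalition holds the messages that client sent to it. No honest client speaks after round $\tau$ under $\mathbf L'$. The coalition can therefore finish the execution alone and obtain $Y(\mathbf x,\omega,\mathbf L')$.

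Given $j\notin T$ and $L_j\ge\tau-1$, the variable $R_j$ has law $h$. By (2), after averaging over $T$ and $\mathbf L$, the pairs $(x_j,L'_j)$ with $j\ne i$ are independent with law $\mu^a_{\tau,s}$. The event $L_i\ge\tau$ is independent of $x_i$ and of the trial values, and it has probability $q^\tau$. The formula now follows from Lemma 1. □

The next lemma is proved in Section 4.1.

**Lemma 3 (The Attack Vectors Are Small).** $\displaystyle\sum_iE\|\Phi_i\|_2^2\le\frac{6m}{\beta}\,g(\tau,s)$.

**Proof of Theorem 1.** Fix $\tau,s,i$, the inputs $\mathbf x_{-i}$, and $z,z'\in\mathcal X$. Let $X$ and $X'$ be the statistic $\langle\mathbf f(z),\Phi_i\rangle$ when $x_i=z$ and when $x_i=z'$, respectively. The same attacker computes both, with $\mathbf f(z)$ and the $\mathbf f(x_j)$, $j\ne i$, as advice. Both are bounded by $m\beta$ in absolute value, and both vanish unless $L_i\ge\tau$.

Put $\delta_\tau:=\min(\delta,q^\tau)$. Privacy gives, for every $u>0$,
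$$\Pr[X>u]-\Pr[X'>u]\le(e^\epsilon-1)\Pr[X'>u]+\delta_\tau,$$
$$\Pr[X'<-u]-\Pr[X<-u]\le(1-e^{-\epsilon})\Pr[X'<-u]+\delta_\tau .$$
Integrating over $0<u\le m\beta$ yields
$$EX\le EX'+(e^\epsilon-1)E|X'|+2m\beta\delta_\tau .$$

Now average over independent $z,z',\mathbf x_{-i}$ drawn from $U$. In $X'$, the vector $\Phi_i$ is independent of $z$ and is distributed as in an execution on $U^n$. Since $E_U\mathbf f=0$, the first term vanishes. For any vector $v$, Cauchy–Schwarz gives
$$E_z|\langle\mathbf f(z),v\rangle|=\max_{|\psi|\le1}\sum_av_aE_U[f_a\psi]\le\sqrt m\,\Lambda\|v\|_2 .$$
Therefore
$$E\langle\mathbf f(x_i),\Phi_i\rangle\le(e^\epsilon-1)\sqrt m\,\Lambda\,E\|\Phi_i\|_2+2m\beta\delta_\tau .$$

Since $\Pr[\Phi_i\ne0]\le q^\tau$, Cauchy–Schwarz and Lemma 3 give $\sum_iE\|\Phi_i\|_2\le\sqrt{nq^\tau\cdot6m\,g(\tau,s)/\beta}$. By Lemma 2,
$$\partial_sg(\tau,s)\le(e^\epsilon-1)\Lambda\sqrt{6n/\beta}\;q^{\tau/2}\sqrt{g(\tau,s)}+2\beta n\delta_\tau .$$

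We have $\sum_{\tau=1}^rq^{\tau/2}\le2\min(r,1/p)$ and $2\sqrt6\le5$. Also $2\beta\le p$, and
$$\sum_{\tau\ge1}\delta_\tau\le\int_0^\infty\min(\delta,e^{-pu})\,du=\frac{\delta\ln(e/\delta)}{p}.$$
Let $G$ be the maximum of $g$ on the path of Lemma 1. Integrating from the start of the path to the point where $G$ is attained gives
$$g_1\le G\le g_0+K\Lambda\sqrt n\,\sqrt G+\hat\delta .$$
The first claim follows from $G\le1$. The second follows by solving the quadratic inequality for $\sqrt G$. □

### 4.1 Total Influence of Departures

Lemma 3 says that a bounded function cannot be sensitive to the departure times of many clients at once. The difficulty is that the coalition cannot average over the choice of the honest set, which it knows. The next lemma allows for such side information.

**Lemma 4.** *Let $(R_j,S_j)$ be finitely many independent pairs, with $R_j\in\{0,1,2,\dots\}$. Suppose that for some $c$ and some $\rho<1$, every $j$ and every bounded $u$ satisfy*
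$$\frac1{\Pr[R_j=0]}+\frac1{\Pr[R_j=1]}\le c,\qquad\mathrm{Var}\big(E[u(R_j)\mid S_j]\big)\le\rho\,\mathrm{Var}\big(u(R_j)\big).$$
*For a bounded $F(\mathbf R)$, let $\Delta_iF$ be its value at $R_i=1$ minus its value at $R_i=0$. Then*
$$E(\Delta_iF)^2\le c\,EF^2\qquad\text{and}\qquad\sum_iE\big(E[\Delta_iF\mid\mathbf S]\big)^2\le\frac{c}{1-\rho}\,EF^2 .$$

*Proof.* The first claim is Cauchy–Schwarz in coordinate $i$.

For the second, take the Hoeffding decomposition $F=\sum_JF_J$. Here $F_J$ depends only on the coordinates in $J$ and has mean zero in each of them, and $\sum_JEF_J^2=EF^2$. Then $\Delta_iF=\sum_{J\ni i}\Delta_iF_J$, and $\Delta_iF_J$ is a component of the same kind for the set $J\setminus\{i\}$.

Conditional expectation given $\mathbf S$ is a tensor product of one-coordinate operators. Each fixes constants, preserves mean zero, and multiplies the squared norm of a mean-zero function by at most $\rho$. So the functions $E[\Delta_iF_J\mid\mathbf S]$, for $J\ni i$, are orthogonal. By the first claim, their squared norms are at most $\rho^{|J|-1}c\,EF_J^2$. Summing over $i$ gives at most $c\sum_J|J|\rho^{|J|-1}EF_J^2$. Finally, $k\rho^{k-1}\le1+\rho+\dots+\rho^{k-1}\le1/(1-\rho)$. □

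**Proof of Lemma 3.** Fix $a$, and condition on $\mathbf x$, $\omega$ and all the values $\min(L_j,\tau-1)$. Let $F$ be $\phi_a(Y)$, viewed as a function of the variables $R_j\sim\pi_{x_j}$ for $j\in A_{\tau-1}$. Let $S_j$ record which of the three cases in the definition of a trial applies to $j$. We give the target $i$ an independent pair $(R_i,S_i)$ of the same kind, which does not affect $\Delta_iF$.

By (1), we may take $c=4/(pq)$. The case $j\in T$ has probability $\gamma$, and in it $R_j$ has law $\nu:=\nu_{x_j}$. So (2) gives
$$E\,\mathrm{Var}(u(R_j)\mid S_j)\ge\min_y\sum_k\gamma\nu(k)(u(k)-y)^2\ge\frac\beta p\,\mathrm{Var}(u(R_j)).$$
By the law of total variance, we may take $\rho=1-\beta/p$.

Given $\mathbf S$, the trials are independent copies of $\Delta_iF$. Hence
$$Eb_{i,a}^2\le E\big(E[\Delta_iF\mid\mathbf S]\big)^2+\frac1nE(\Delta_iF)^2 .$$
Lemma 4 and $0\le F\le1$ now give
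$$\sum_{i\in A_{\tau-1}}Eb_{i,a}^2\le\Big(\frac4{q\beta}+\frac4{pq}\Big)EF^2\le\frac6{q\beta}\,EF .$$
For $i\in A_{\tau-1}$, the event $L_i\ge\tau$ has probability $q$ and is independent of $b_{i,a}$. So the $a$-th coordinates of the vectors $\Phi_i$ have total second moment at most $(6/\beta)EF$.

The variables we conditioned on have the same law in the ordinary execution as under $\mu^a_{\tau,s}$. Averaging over them and summing over $a$ proves the lemma. □

## 5 Protocols That Match the Lower Bounds

Below the threshold, standard tools emulate a curator. We use the one-time truth tables of [IKM+13].

**Theorem 3 (Below the Threshold).** *Fix $\gamma<q^2$, and let $M$ be an $(\epsilon,\delta)$-differentially private central mechanism with finite range, defined on datasets of every size up to $n$. There is a two-round protocol with setup that outputs $M(\mathbf x_{A_1})$ with probability $1-e^{-\Omega(n)}$ and is $(\epsilon,\delta+e^{-\Omega(n)})$-private against $\gamma$-coalitions.*

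*Proof.* Let $t:=\lfloor(\gamma+q^2)n/2\rfloor$, and identify $\mathcal X$ with a cyclic group. The dealer gives client $j$ a uniform pad $k_j$. For every set $A$ and every $\mathbf y\in\mathcal X^A$, it evaluates $M(\mathbf y-\mathbf k_A)$ with fresh coins. It Shamir-shares each result among all clients with degree $t$.

In round 1, clients publish $y_j=x_j+k_j$. In round 2, they publish their shares of the entry $(A_1,\mathbf y_{A_1})$. The server recovers that entry if $|A_2|>t$.

To a coalition with at most $t$ clients, the honest $y_j$ and its shares of all other entries are uniform. Its view can therefore be sampled from its own inputs, $\mathbf L$ and $M(\mathbf x_{A_1})$. By Hoeffding's inequality, $|A_2|\le t$ and $|T|>t$ each have probability $e^{-\Omega(n)}$. □

This setup has exponential size. Threshold fully homomorphic encryption [BGG+18] gives the usual efficient analogue.

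For $\gamma=1$, the exponent $1/k$ in Corollary 3 is $\Omega(\min(1,p/\alpha))$. When $p>\alpha/40$, the one-round local protocol matches it up to a constant factor. The next theorem covers the remaining range. It combines the idea of the sparse vector technique [DNR+09] with exponential shifts [MPX13].

**Theorem 4 (Coarse Selection).** *Let $\epsilon\le1$, $0<\delta\le1/10$, $\alpha\le1/2$ and $p\le\alpha/40$. Relative to a stateless oracle, $\alpha$-selection can be solved with*
$$n=d^{36p/\alpha}\cdot\mathrm{poly}\big(1/p,\,1/\epsilon,\,\log(dB/\delta)\big)$$
*clients, with $(\epsilon,\delta)$-privacy for $\gamma=1$ against attackers that make at most $B\ge1$ oracle queries.*

*Proof.* Put
$$u_0:=\lceil2/p\rceil+3,\qquad\ell_0:=\lceil(10d)^{18p/\alpha}\ln(8/\delta)\rceil,\qquad\lambda:=2\ell_0u_0/\epsilon.$$
Take $n:=\lceil C(\lambda/p)^2\ln(dBu_0/\delta)\rceil$ for a large constant $C$.

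*Protocol.* The dealer publishes independent exponential variables $W_1,\dots,W_d$ of mean $b:=\alpha/(2\ln(10d))$. These define thresholds $\theta_u:=1+\max_aW_a-(u-1)p$. Each client shares with the oracle a one-time pad and an authentication key. After $u_0$ tags, each attempted forgery succeeds with probability at most $2^{-n}$.

In round 1, clients publish their padded inputs, forming a list $\mathbf c$. In round $u+1$, for $u\le u_0$, they send tags for the triple $(u,\mathbf c,A_u)$.

An oracle query consists of a triple $(u,\mathbf c,A)$ and valid tags for it from all members of a set $S\subseteq A$ with $|S|\ge\max((1-2p)|A|,\,n/10)$. The oracle decodes the inputs of $S$ and returns the least $a$ with
$$W_a+\frac1{|S|}\sum_{j\in S}(x_{j,a}+\eta_{j,a})\ge\theta_u,$$
or $\bot$ if there is none. The $\eta_{j,a}$ are secret independent Laplace variables of scale $\lambda$, fixed in advance and separately for each triple. After round $u+1$ the server queries with $S=A_{u+1}$. The protocol stops at the first answer other than $\bot$ and outputs it.

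*Good events.* Fix neighbours $\mathbf x,\mathbf x'$ that differ at $i$, and let $\bar x_a$ be the coordinate means of $\mathbf x$. Put
$$v_a:=\bar x_a+W_a,\qquad v^*:=\max_av_a,\qquad N:=\{a:v_a\ge v^*-9p\}.$$
If $d>\ell_0$, condition on the $(\ell_0+1)$-st largest $v_a$ and on which coordinates exceed it. By memorylessness, their excesses dominate independent exponentials of mean $b$. Hence $\Pr[|N|>\ell_0]\le(1-e^{-9p/b})^{\ell_0}\le\delta/8$.

By Chernoff bounds, the following hold for every round and for both inputs, except with probability $\delta/16$:

- $|A_u|\ge n/10$ and $|A_{u+1}|\ge(1-2p)|A_u|$;
- every coordinate mean over $A_u$ is within $p$ of $\bar x_a$;
- every noise average in the server's queries is at most $p$ in absolute value.

On these events the server's noisy scores are within $2p$ of the $v_a$. So the protocol stops within $u_0$ steps, and it uses only thresholds $\theta_u\ge v^*-3p$.

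*Accuracy.* On the good events the output has $v_a\ge v^*-5p$. With probability at least $0.9$, $\max_aW_a\le\alpha/2$. With probability at least $0.99$, every $\bar x_a$ is within $p$ of its population mean. The loss is then at most $\alpha/2+7p\le\alpha$.

*Privacy.* Consider a modified experiment that releases nothing if $|N|>\ell_0$. Its oracle ignores candidates outside $N$ on the triples used in the execution. It also rejects queries with $i\in S$ on triples that $i$ did not tag. There $x_i$ enters only through at most $\ell_0u_0$ numbers $x_{i,a}+\eta_{i,a}$. So the modified experiment is $\epsilon$-private.

On the good events, the mean of a coordinate over any admissible $S\subseteq A_u$ is within $5p$ of $\bar x_a$. A candidate outside $N$ can therefore reach a threshold in use only if its noise average exceeds $p$. In the modified experiment that noise is independent of all queries. So the probability that this ever happens, or that a tag is forged, is at most
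$$(B+u_0)\big(2d\,e^{-\Omega(np^2/\lambda^2)}+2^{-n}\big)\le\delta/16 .$$
For each of the two inputs, the real and modified experiments are thus within total variation distance $\delta/4$. Since $(1+e^\epsilon)\delta/4\le\delta$, the protocol is $(\epsilon,\delta)$-private. □
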